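# Learning one optimal strategy for all reject option models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data distribution is known, the cost-based, bounded-improvement and bounded-coverage rejection models are all solved by thresholding one uncertainty score of one classifier. Inside a restricted class of selective classifiers this fails, because different operating points can need unrelated members of the class. We prove that a learner can nevertheless recover the single strategy at essentially no statistical cost.

For any bounded loss, label set and distribution, our algorithm returns one classifier and one score, both possibly randomized, that compete with the whole class at every coverage simultaneously. At coverage $\omega$, the selective risk exceeds the best value $R$ in the class by $\tilde O(\sqrt{Rd/(n\omega)}+d/(n\omega))$, where $d$ is the dimension of the class and $n$ the sample size. No coverage is lost. The rate is minimax optimal up to a logarithm, and the algorithm needs only an empirical risk minimizer for the cost-based model.

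We also prove that simultaneous learning matters. Procedures that optimize the classifier and the score separately need order $d/\omega^2$ examples where ours needs $\tilde O(d/\omega)$. This holds even after exponentially many alternations, and even when the classes contain a Bayes classifier and a proper uncertainty score.

## 1. Introduction

A reject option classifier trades the number of its predictions against their quality. The cost-based model puts a price on rejection (Chow, 1970). The bounded-improvement model limits the selective risk (Pietraszek, 2005). The bounded-coverage model prescribes the fraction of accepted inputs. Franc, Prusa and Voracek (2021) proved that, for a known distribution, all three have the same solution: predict with the Bayes classifier and apply a randomized threshold to a proper uncertainty score. One classifier and one score therefore serve every model and every value of its parameter.

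Their algorithms work in two stages, learning the score for a classifier trained beforehand. They left open how to learn both from a single training set, and how to set the threshold with generalization guarantees.

Behind these questions lies a more basic one. A learner works with a restricted class, which need not contain the Bayes strategy. The best members for two different coverages may then predict different labels and accept unrelated regions. This is a reason to train a separate model for each operating point, as in Geifman and El-Yaniv (2019). Is a single strategy still enough, and how many examples does it take to learn one?

Our contributions are the following.

1. We give an algorithm whose Risk-Coverage (RC) curve is as good as the lower envelope of the entire class, at all coverages at once. It needs no assumption on the distribution, and the bound depends on the label set only through the dimension of the class.
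2. The error of the algorithm is governed by the loss on accepted inputs, with no term for estimating the coverage. For example, suppose some member has zero risk and coverage $\omega$. Then $\tilde O(d/(\lambda\omega))$ examples give selective risk at most $\lambda$ and coverage at least $\omega$. Any method restricted to members of the class, or their mixtures, can lose coverage of order $\sqrt{d/n}$.
3. We show how to set the threshold in each of the three models, and we prove a matching lower bound that holds already for one operating point.
4. We prove a tight quadratic gap in sample size between simultaneous learning and all procedures built from a separate optimizer for the classifier and one for the score.

Section 2 states the problem, Section 3 presents the algorithm, and Section 4 gives the lower bounds. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the Appendix.

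## 2. Reject Option Models over a Restricted Class

Let $(x,y)$ follow an unknown distribution on $\mathcal X\times\mathcal Y$, and let $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ be a loss. The label set is arbitrary, so ordinal and structured outputs are included. We write $[\cdot]$ for an indicator and make the usual measurability assumptions.

A *selective classifier* $f=(h,c)$ predicts $h(x)$ if $c(x)=1$ and rejects if $c(x)=0$. Its coverage, accepted loss and selective risk are

$$\phi(f)=\mathbb E\,c(x),\qquad L(f)=\mathbb E\,c(x)\ell(y,h(x)),\qquad R_S(f)=L(f)/\phi(f).$$

A *randomized* selective classifier also reads an independent random seed, which is included in the expectations.

### 2.1 The three models and the envelope

The cost-based model minimizes $R_B(f)=L(f)+\varepsilon(1-\phi(f))$ for a reject cost $\varepsilon\in[0,1]$. The bounded-improvement model maximizes $\phi$ subject to $R_S\le\lambda$. The bounded-coverage model minimizes $R_S$ subject to $\phi\ge\omega$.

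Let $\mathcal F$ be a class of selective classifiers that includes one which always rejects. Let $\mathcal A$ be the convex hull of $\{(\phi(f),L(f)):f\in\mathcal F\}$. The *RC envelope* of $\mathcal F$ is

$$R^*(\omega)=\inf\{L/\omega:(\omega,L)\in\mathcal A\},\qquad 0<\omega\le1,$$

with $\inf\emptyset=\infty$. This is what one could achieve by knowing the distribution and choosing a new mixture of members for each coverage.

These choices need not be nested. Suppose one member accepts a region of mass $1/4$ with zero risk, and the only other nontrivial member accepts the complement with risk $0.1$. The optimum at coverage $3/4$ then rejects everything that the optimum at coverage $1/4$ accepts.

### 2.2 The single strategy problem

A *strategy* is a pair $(h,s)$ of a classifier and a real-valued uncertainty score, which may share a random seed. For $\omega\in(0,1]$, let $c_\omega$ accept when $s<\alpha$, reject when $s>\alpha$, and accept with probability $\nu$ when $s=\alpha$. Here $(\alpha,\nu)$ are chosen so that the coverage is exactly $\omega$. The map $\omega\mapsto R_S(h,c_\omega)$ is the RC curve of the strategy.

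**Problem 1 (Single strategy).** From i.i.d. examples, learn a strategy $(h,s)$ such that $R_S(h,c_\omega)$ is not much larger than $R^*(\omega)$, for all $\omega$ at once.

**Definition 1.** The class $\mathcal F$ has *dimension at most* $d\ge1$ if the family of sets $\{x:c(x)=1\}$ has VC dimension at most $d$ and, for each $a\in[0,1]$, so does the family of sets $\{(x,y):c(x)\ell(y,h(x))>a\}$.

A finite class with at least two members has dimension at most $\log_2|\mathcal F|$. For binary labels and the 0/1-loss, the dimension is at most a constant times the sum of the VC dimensions of the classifiers and the selection functions.

We access $\mathcal F$ only through a *cost-based oracle*. Given a reject cost and a list of examples, possibly with repetitions, it returns a member minimizing the empirical value of $R_B$.

For $n\ge2$ and $\delta\in(0,1)$ we put

$$\tau=C_0\,\frac{d\ln n+\ln(1/\delta)}{n},$$

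where $C_0$ is a sufficiently large absolute constant.

## 3. Learning a Single Strategy

**Theorem 1.** There is an algorithm with the following guarantee for every class of dimension at most $d$ and every distribution. From $2n$ examples it returns a strategy $(h,s)$ such that, with probability at least $1-\delta$, for all $\omega\in(0,1]$,

$$\sqrt{R_S(h,c_\omega)}\le\sqrt{R^*(\omega)}+88\sqrt{\tau/\omega}.\tag{1}$$

The algorithm makes $O(n\log n)$ calls to the cost-based oracle and solves $n$ linear programs of size polynomial in $n$. A prediction needs one further such program.

Squaring (1) gives

$$R_S(h,c_\omega)\le R^*(\omega)+O\Big(\sqrt{R^*(\omega)\,\tau/\omega}+\tau/\omega\Big).$$

Both sides refer to exactly the same coverage. The effective sample size is $n\omega$, the expected number of accepted examples, although the accepted region is not known in advance.

The algorithm first builds a candidate for each reject cost and each precision level. It then merges the candidates into one strategy. The classifier and the score both depend on the whole training set.

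### 3.1 A candidate for one reject cost

Fix a cost $t\in[0,1]$ and a precision $\eta=2^{-j}\le1/32$. Using the first $n$ examples, do the following.

1. Let $f_1=(h_1,c_1)$ minimize the empirical cost-based risk at cost $t$.
2. Give weight $1+3\eta$ to the examples that $f_1$ rejects and weight $1-3\eta$ to the others. Let $f_2$ minimize the weighted risk at cost $t$. This is an ordinary oracle call with each example repeated $2^j\pm3$ times.
3. Define a randomized selective classifier $g$ that follows $f_1$ or $f_2$ according to a fair coin. If the chosen member rejects and the other accepts, $g$ switches to the other with probability $5\eta$.

**Theorem 2.** With probability at least $1-\delta/2$, for all such $t,\eta$ and all $f\in\mathcal F$,

$$(1-9\eta)L(g)-t\phi(g)\le(1+3\eta)L(f)-t\phi(f)+6\tau/\eta.\tag{2}$$

The sampling error in comparing the coverages of two members comes from the region where exactly one of them accepts. The switch in step 3 gains coverage on that same region. This gain pays for the sampling error, and it increases the accepted loss by a factor of at most $1+5\eta$.

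### 3.2 Merging the candidates

Let $\mathcal E=\{1/n,2/n,\dots,1\}$. Suppose we are given $K$ triples $(g_k,\varepsilon_k,\eta_k)$, where $g_k=(h_k,c_k)$ is any selective classifier, $\varepsilon_k\in\mathcal E$ and $0<\eta_k\le1/32$. We treat the seeds of the $g_k$ as part of the input.

An *action* is a pair $(j,\sigma)\in\{1,\dots,K\}\times\mathcal E$. It predicts $h_j(x)$ and reports the score $\sigma$. For an acceptance pattern $b\in\{0,1\}^K$ and a loss vector $v\in[0,1]^K$, put $a_k=[\sigma\le\varepsilon_k]$ and

$$U_k=(v_j-\varepsilon_k)a_k-(v_k-\varepsilon_k)b_k+8\eta_k\big(\varepsilon_k|a_k-b_k|-v_ja_k-v_kb_k\big).\tag{3}$$

The first two terms are the regret of the action against $g_k$ at cost $\varepsilon_k$. The last term will cancel the variance caused by differences in coverage.

Start with weights $W_k=1$ and process $n$ fresh examples. In round $i$:

1. For a pattern $b$, let $\pi_i(\cdot\mid b)$ be a distribution on actions, chosen by a fixed rule, such that
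$$\sum_k W_k\,\eta_k\,\mathbb E_{\pi_i(\cdot\mid b)}U_k\le0\quad\text{for all }v\in[0,1]^K.\tag{4}$$
2. Set $b_k=c_k(x_i)$ and $v_k=\ell(y_i,h_k(x_i))$. Draw an action from $\pi_i(\cdot\mid b)$ and update $W_k\leftarrow W_k(1+\eta_kU_k)$.

The weights of every round are stored, so $\pi_i(\cdot\mid b)$ can be computed when needed. On a new input $x$, the strategy draws $i$ uniformly from $\{1,\dots,n\}$. It then draws $(j,\sigma)$ from $\pi_i(\cdot\mid c_1(x),\dots,c_K(x))$ and outputs $h=h_j(x)$ and $s=\sigma$.

Write $\phi_\varepsilon$ and $L_\varepsilon$ for the coverage and the accepted loss of $(h,[s\le\varepsilon])$.

**Theorem 3.** Condition (4) can always be met by solving a linear program. With probability at least $1-\delta/2$, for all $k$,

$$(1-16\eta_k)L_{\varepsilon_k}-\varepsilon_k\phi_{\varepsilon_k}\le(1+16\eta_k)L(g_k)-\varepsilon_k\phi(g_k)+\frac{2\ln(4K/\delta)}{n\eta_k}.\tag{5}$$

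The merging step uses no structure of the labels or of the candidates. It applies equally to black-box models trained separately for different operating points.

The algorithm of Theorem 1 combines the two steps. Let $\mathcal N=\{2^{-5},2^{-6},\dots,2^{-5-\lceil\log_2n\rceil}\}$. For each $(\varepsilon,\eta)\in\mathcal E\times\mathcal N$, build the candidate $g$ with precision $\eta$ and cost

$$t=\varepsilon\,\frac{1-9\eta}{1+16\eta}.$$

Then merge all the triples $(g,\varepsilon,\eta)$ using the second half of the training set.

### 3.3 Setting the threshold

**Theorem 4.** On the event of probability at least $1-\delta$ from the proof of Theorem 1, the following hold for the learned strategy.

(a) *Cost-based model.* For all $\varepsilon\in[0,1]$ and $\eta\in\mathcal N$, the selection function $c=[s\le(1-16\eta)\varepsilon]$ satisfies
$$R_B(h,c)\le\inf_{f\in\mathcal F}\{R_B(f)+116\,\eta L(f)\}+30\,\tau/\eta.$$

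(b) *Bounded-improvement model.* From $n$ further examples one can compute a threshold for every $\lambda\in(0,1]$ with the following property. With probability at least $1-\delta$, for all $\lambda$, the resulting classifier has $L\le\lambda\phi$. Moreover, its coverage is at least every $\omega$ for which
$$\sqrt{R^*(\omega)}+92\sqrt{\tau/\omega}\le\sqrt\lambda.$$

(c) *Bounded-coverage model.* From $n^2$ unlabeled inputs one can compute a threshold for every $\omega$ with the following property. With probability at least $1-\delta$, for all $\omega$, the resulting classifier has coverage at least $\omega$ and satisfies (1) with $90$ in place of $88$.

In (a), taking $\eta$ of order $\sqrt\tau$ gives excess risk $O(\sqrt\tau)$. If an optimal member has zero accepted loss, $\eta=1/32$ gives $O(\tau)$, however often that member rejects. In (b) and (c), the constraint of the model holds without slack.

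For continuous inputs the seed can be removed, which leaves exactly the form of strategy that is optimal for a known distribution.

**Theorem 5.** Suppose $\mathcal X$ is a standard Borel space and the distribution of $x$ has no atoms. Using $n^2$ unlabeled inputs, $h$ and $s$ can be made deterministic functions of $x$. Theorems 1 and 4 remain valid with a larger $C_0$ and an additional failure probability $\delta$.

## 4. Lower Bounds

In this section the labels are binary and $\ell$ is the 0/1-loss.

### 4.1 Optimality of the rate

**Theorem 6.** For every $d\ge1$ there is a class $\mathcal F$ of dimension at most $d$ with the following properties.

(a) Let $\omega\in(0,1/2]$, $R\in[0,1/4]$ and $n\ge d/\omega$. Consider any learner that knows the distribution of $x$, sees $n$ examples, and returns a selective classifier with coverage at least $\omega$. For some distribution with $R^*(\omega)=R$,
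$$\mathbb E\,R_S\ge R+\frac1{400}\Big(\sqrt{\frac{Rd}{n\omega}}+\frac d{n\omega}\Big).$$

(b) Let $n\ge d$. Consider any learner that sees only $n$ examples and returns a mixture of members of $\mathcal F$. For some distribution, every member has $L=0$, and the expected coverage of the output is at most $\max_f\phi(f)-\frac1{16}\sqrt{d/n}$.

By (a), retraining for a single coverage cannot improve the worst-case rate of Theorem 1 by more than a logarithmic factor. By (b), the guarantees of Theorem 4(a,b) are out of reach for empirical risk minimization and for every other method that stays inside the class.

### 4.2 Simultaneous versus stagewise learning

The cost-based oracle optimizes the classifier and the selection function together. We now show that two separate optimizers cannot replace it.

Let $\mathcal H$ be a list of classifiers and $\mathcal C$ a list of selection functions on a finite set $\mathcal X$.

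**Definition 2.** A *stagewise learner* knows the distribution of $x$, receives $n$ examples, and accesses the lists only through queries. A query names one list and an arbitrary real-valued objective on functions on $\mathcal X$. The answer is the full table of the first member of that list minimizing the objective. Queries may be adaptive, other computation is unrestricted, and the output may be any randomized selective classifier.

This covers the two-stage approach with the regression or SELE loss of Franc et al. (2021). It also covers alternating minimization, reweighting, bagging and boosting.

**Theorem 7.** Let $d\ge20$, $\omega\in(0,1/4]$ and $n\le d/(32\omega^2)$, and let $x$ be uniform on a sufficiently large finite set. For every stagewise learner making at most $2^{d/4}$ queries, there are lists $\mathcal H,\mathcal C$ of length $2^d$ and a label distribution such that:

1. $\mathcal H$ contains a Bayes classifier $h^*$, and $\mathcal C$ contains a function $c^*$ for which $1-c^*$ is a proper uncertainty score of $h^*$, that is, it preserves the order of the conditional risks;
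2. $(h^*,c^*)$ has zero selective risk and coverage at least $\omega$;
3. with probability at least $0.9$, the learner's output has coverage below $\omega/2$ or selective risk at least $0.49$.

### 4.3 Summary

On the instances of Theorem 7, the class $\mathcal H\times\mathcal C$, with the always-rejecting member added, has dimension at most $2d$. By Theorem 4(b), simultaneous learning reaches selective risk $0.1$ and coverage $\omega$ from $\tilde O(d/\omega)$ examples. Stagewise learning does essentially no better than guessing until it has order $d/\omega^2$ examples.

The exponent 2 is exact. Suppose $\mathcal H$ contains a Bayes classifier $h^*$. The empirical risk minimizer $\hat h\in\mathcal H$ has excess risk $O(\sqrt{d/n})$ at constant confidence. Since $h^*$ is optimal at every input, $L(\hat h,c)-L(h^*,c)$ is at most this excess for every $c$. Running our algorithm on $\{\hat h\}\times\mathcal C$ is a stagewise procedure, and it reaches the same goal from $\tilde O(d/\omega^2)$ examples.

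## 5. Related Works

Franc et al. (2021) characterize the optimal strategies for a known distribution and prove Fisher consistency of two score estimators. Theorem 1 is a finite-sample counterpart of their equivalence result, with the Bayes curve replaced by the envelope of an arbitrary class.

Generalization bounds for a fixed operating point appear in Kalai et al. (2012), Cortes et al. (2016) and Gangrade et al. (2021a). These control the coverage or the cost-based risk with errors of order $n^{-1/2}$. Kalan et al. (2026) study class-conditional error constraints. El-Yaniv and Wiener (2010) treat noise-free selective classification, and Jiang (2026) studies the sample cost of a fixed confidence threshold. Geifman and El-Yaniv (2017) certify a threshold for a given score, and Cieślak and Czyżewski (2026) study certification among several rules. Theorem 4(b) uses the same holdout principle.

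The closest work on simultaneous guarantees is omniprediction (Gopalan et al., 2022), which Hu et al. (2023) extended to constrained problems. For binary labels, Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) obtain one predictor with additive regret $\tilde O(\sqrt{d/n})$ for many losses. The latter also combine predictors trained separately for different losses. An additive bound of this size controls the selective risk only up to $\tilde O(\sqrt{d/n}/\omega)$. At zero optimal risk it asks for about $d/(\lambda\omega)^2$ examples, where Theorem 4(b) asks for about $d/(\lambda\omega)$.

Coverage-dependent rates are known for sleeping experts and multi-group learning (Blum and Mansour, 2007; Tosh and Hsu, 2022). Those methods produce one classifier that is good on each given region. They do not produce a score whose nested acceptance regions compete with the given ones.

Our proofs borrow several ideas. The game (4) follows Blackwell's approachability (1956), as used in multi-objective learning by Lee et al. (2022) and in omniprediction. The weight update is the Prod rule of Cesa-Bianchi et al. (2007). The two-call construction of Section 3.1 is modeled on Audibert's star algorithm (2007) and on Bousquet and Zhivotovskiy (2021). The latter obtain fast rates against classifiers that never reject, by rejecting where two classifiers disagree. We compete with selective classifiers and accept more where two of them disagree. Gangrade et al. (2021b) use a related idea online against error-free competitors. The proof of Theorem 6 is Assouad's standard argument.

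To our knowledge, the new elements are the removal of the coverage error for arbitrary losses and noise levels, its preservation under merging through the last term of (3), and the separation in Theorem 7.

## 6. Conclusions

The three rejection models can be served by one strategy even when the distribution is unknown and the class is misspecified. This strategy is learnable from a cost-based optimizer, at nearly the rate that is optimal for any single operating point. Optimizing the classifier and the selection function together can reduce the sample size from order $d/\omega^2$ to nearly $d/\omega$.

Some limits remain. The cost-based oracle is computationally hard for many classes, and Theorem 7 is an oracle separation proved with random classes. The learned strategy is an ensemble, and we remove its randomness only for inputs without atoms. Finally, our upper and lower bounds differ by a factor $\ln n$ inside $\tau$.

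## Appendix A. Proofs of Theorems from Section 3

Write $P$ for expectation and $P_n$ for the average over $n$ examples. For $f=(h,c)$, let $c_f=c$ and $e_f(x,y)=c(x)\ell(y,h(x))$.

**Lemma 1.** With probability at least $1-\delta/2$, every function $u$ of the form $e_f$ or $c_f(1-c_{f'})$, with $f,f'\in\mathcal F$, satisfies $|\sqrt{P_nu}-\sqrt{Pu}|\le\sqrt{\tau/2}$. Consequently, for all $\eta\in(0,1]$,

$$|P_nu-Pu|\le\eta Pu+\tau/\eta.\tag{6}$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a family of sets with growth function $\Pi$, with probability at least $1-\delta'$, every set $A$ in the family satisfies

$$|P_nA-PA|\le\beta\sqrt{\max(P_nA,PA)},\qquad\beta=2\sqrt{\frac{\ln\Pi(2n)+\ln(8/\delta')}{n}}.$$

This implies $|\sqrt{P_nA}-\sqrt{PA}|\le\beta$.

Apply it with $\delta'=\delta/(2n+2)$ to the family of sets $\{c_f=1,c_{f'}=0\}$ and, for each $j=1,\dots,n$, to the family of sets $\{e_f>j/n\}$. By Sauer's lemma we may use $\Pi(2n)\le(2n+1)^{2d}$ throughout.

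Let $e'_f=\frac1n\sum_j[e_f>j/n]$. The triangle inequality in $\mathbb R^n$ gives $|\sqrt{P_ne'_f}-\sqrt{Pe'_f}|\le\beta$. Since $0\le e_f-e'_f\le1/n$, the same bound holds for $e_f$ with $\beta+n^{-1/2}$. This is at most $\sqrt{\tau/2}$ when $C_0$ is large.

Finally, $|P_nu-Pu|\le\sqrt{2\tau Pu}+\tau/2\le\eta Pu+\tau/\eta$. ∎

### A.1 Proof of Theorem 2

Work on the event of Lemma 1. For $f\in\mathcal F$ define

$$p_f=P\,c_f(1-c_1),\qquad q_f=P\,c_1(1-c_f),\qquad D_f=p_f+q_f,$$

and let $\hat p_f,\hat q_f$ be the empirical versions. Write $L_i=L(f_i)$ and $\phi_i=\phi(f_i)$ for $i=1,2$. Note that $p_f-q_f=\phi(f)-\phi_1$.

Optimality of $f_1$ gives $P_ne_{f_1}\le P_ne_f-t(\hat p_f-\hat q_f)$. By (6) and $t\le1$,

$$(1-\eta)L_1\le(1+\eta)L(f)-t\big(\phi(f)-\phi_1-\eta D_f\big)+4\tau/\eta.\tag{7}$$

Let $w$ denote the weights of step 2. For every $f$,

$$P_n\,w(c_f-c_1)=(1+3\eta)\hat p_f-(1-3\eta)\hat q_f.$$

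By (6), this differs from $\phi(f)-\phi_1+3\eta D_f$ by at most $2\eta D_f+2\tau/\eta$. Also by (6),

$$(1-4\eta)L(f)-\tau/\eta\le P_n\,we_f\le(1+5\eta)L(f)+2\tau/\eta.$$

The member $f_2$ minimizes $P_n\,we_f-tP_n\,w(c_f-c_1)$. Hence

$$(1-4\eta)L_2-t(\phi_2-\phi_1+5\eta D_{f_2})\le(1+5\eta)L(f)-t\big(\phi(f)-\phi_1+\eta D_f\big)+7\tau/\eta.\tag{8}$$

Add (7) and (8). The terms with $D_f$ cancel. After subtracting $2t\phi_1$ from both sides we obtain

$$(1-4\eta)(L_1+L_2)-t(\phi_1+\phi_2+5\eta D_{f_2})\le(2+6\eta)L(f)-2t\phi(f)+11\tau/\eta.$$

By the construction of $g$,

$$2\phi(g)=\phi_1+\phi_2+5\eta D_{f_2},\qquad2L(g)\le(1+5\eta)(L_1+L_2).$$

Since $(1-9\eta)(1+5\eta)\le1-4\eta$, dividing by two gives (2). ∎

### A.2 Proof of Theorem 3

*Feasibility.* Fix $b$ and $v$. Choose $j$ minimizing $v_j$, and let $\sigma$ be the smallest element of $\mathcal E$ with $\sigma\ge v_j$. Then $a_k=[v_j\le\varepsilon_k]$, and $U_k\le0$ in each of the four cases:

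- If $a_k=b_k=0$, then $U_k=0$.
- If $a_k=b_k=1$, then $U_k\le v_j-v_k\le0$.
- If $a_k=1$ and $b_k=0$, then $U_k=(1-8\eta_k)(v_j-\varepsilon_k)\le0$.
- If $a_k=0$ and $b_k=1$, then $v_k\ge v_j>\varepsilon_k$ and $U_k=(1+8\eta_k)(\varepsilon_k-v_k)\le0$.

The left side of (4) is linear in $\pi$ and affine in $v$. By the minimax theorem, one $\pi$ satisfies (4) for all $v$. Write that left side as $B_0(\pi)+\sum_kv_kB_k(\pi)$. Then (4) says $B_0(\pi)+\sum_k\max\{B_k(\pi),0\}\le0$, which is a linear feasibility problem.

*A bound for one round.* Fix $k$ and drop it from $\varepsilon_k$, $\eta_k$ and $U_k$. Put

$$Z=(v_j-\varepsilon)a_k-(v_k-\varepsilon)b_k,\qquad T=v_ja_k+v_kb_k,\qquad S=T+\varepsilon|a_k-b_k|.$$

We have $0\le S\le2$ and $|U|\le(1+8\eta)S\le\frac54S$. Therefore $U^2\le4S$ and $|\eta U|\le1/2$. In particular, the weights stay positive.

For $z\ge-1/2$ we have $1/(1+z)\le1-z+2z^2$. This gives

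$$\frac1{1+\eta U}\le1-\eta(U-8\eta S)=1-\eta(Z-16\eta T).\tag{9}$$

The term $\varepsilon|a_k-b_k|$ has cancelled.

*From rounds to the distribution.* Given the past and the pattern $b$, the action is independent of $v$. By (4), $\sum_kW_k$ is therefore a nonnegative supermartingale starting at $K$. By Markov's inequality, with probability at least $1-\delta/4$, every final weight is at most $4K/\delta$.

Let $\mu_i$ be the conditional expectation of $Z-16\eta T$ in round $i$, given the earlier rounds. Let $W_{k,i}$ be the weight after round $i$. By (9) and $1-z\le e^{-z}$, the process

$$W_{k,i}^{-1}\exp\Big(\eta\sum_{m\le i}\mu_m\Big)$$

is a nonnegative supermartingale starting at $1$. With probability at least $1-\delta/4$, its final value is at most $4K/\delta$ for every $k$. On both events,

$$\eta\sum_{i\le n}\mu_i\le2\ln(4K/\delta).$$

The $i$th example is independent of $\pi_i$, and the output strategy is the uniform mixture of the $\pi_i$. Hence

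$$\frac1n\sum_{i\le n}\mu_i=(1-16\eta)L_\varepsilon-\varepsilon\phi_\varepsilon-(1+16\eta)L(g_k)+\varepsilon\phi(g_k),$$

which proves (5). ∎

### A.3 Proof of Theorem 1

There are $K=|\mathcal E||\mathcal N|=O(n\log n)$ candidates, each needing two oracle calls. For large $C_0$ we have $\tau\ge1/n$ and $\tau\ge2\ln(4K/\delta)/n$. Work on the intersection of the events of Theorems 2 and 3, which has probability at least $1-\delta$.

Let $\theta=(1+16\eta)/(1-9\eta)$, so that $\theta t=\varepsilon$. For $\eta\le1/32$ we have $\theta\le2.1$ and $\theta(1+3\eta)\le1+42\eta$. Multiply (2) by $\theta$ and substitute into (5). This gives

$$(1-16\eta)L_\varepsilon-\varepsilon\phi_\varepsilon\le(1+42\eta)L-\varepsilon\phi+14\tau/\eta\tag{10}$$

for $(\phi,L)=(\phi(f),L(f))$, and by linearity for all $(\phi,L)\in\mathcal A$. It holds for all $\eta\in\mathcal N$ and $\varepsilon\in\mathcal E$. It also holds for $\varepsilon=0$, where nothing is accepted and the left side is zero.

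Fix $(\omega,L)\in\mathcal A$ with $\omega>0$. Let $\varepsilon$ be the smallest element of $\mathcal E$ with $\phi_\varepsilon\ge\omega$; it exists because $s\le1$. Put $\varepsilon'=\varepsilon-1/n$. For some $\nu\in(0,1]$,

$$\omega=(1-\nu)\phi_{\varepsilon'}+\nu\phi_\varepsilon,\qquad L(h,c_\omega)=(1-\nu)L_{\varepsilon'}+\nu L_\varepsilon.$$

Average (10) at $\varepsilon'$ and $\varepsilon$ with these weights. The coverage terms contribute

$$(1-\nu)\varepsilon'(\phi_{\varepsilon'}-\omega)+\nu\varepsilon(\phi_\varepsilon-\omega)=\frac{\nu(\phi_\varepsilon-\omega)}n\le\frac1n.$$

Dividing by $1-16\eta\ge1/2$ yields

$$L(h,c_\omega)\le(1+116\eta)L+30\tau/\eta.$$

Choose the largest $\eta\in\mathcal N$ with $\eta^2L\le\tau$. It exists because $L\le1$ and $\tau\ge1/n$. Then $\eta L\le\sqrt{L\tau}$ and $\tau/\eta\le\max\{32\tau,2\sqrt{L\tau}\}$. Therefore

$$L(h,c_\omega)\le L+176\sqrt{L\tau}+960\tau\le(\sqrt L+88\sqrt\tau)^2.$$

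Divide by $\omega$ and take the infimum over $L$. ∎

### A.4 Proof of Theorem 4

(a) Round $(1-16\eta)\varepsilon$ down to a multiple $\varepsilon_0$ of $1/n$. This does not change the selection function. Apply (10) at $\varepsilon_0$. Replacing the coefficient $\varepsilon_0$ of both coverages by $(1-16\eta)\varepsilon$ costs at most $1/n$. Now divide by $1-16\eta$ and add $\varepsilon$ to both sides.

For (b) and (c), let $\tilde s=s-u/n$, where $u$ is independent and uniform on $[0,1)$. Thresholding $\tilde s$ is the same as thresholding $s$ with randomized ties. The coverage $\phi(\alpha)$ and accepted loss $L(\alpha)$ of $(h,[\tilde s\le\alpha])$ are continuous and nondecreasing in $\alpha\in[0,1]$. Hats denote empirical values on the new sample.

(b) These nested classifiers form a class of dimension at most $1$, and $\alpha=0$ always rejects. By Lemma 1, with probability at least $1-\delta$, the square roots of $\hat L(\alpha)$ and $\hat\phi(\alpha)$ are within $\sqrt\tau$ of their population values for all $\alpha$. Call $\alpha$ *certified* if

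$$\sqrt{\hat L(\alpha)}+2\sqrt\tau\le\sqrt{\lambda\hat\phi(\alpha)}.$$

Output the supremum of the certified values, or $0$ if there are none.

Every certified $\alpha$ satisfies $L(\alpha)\le\lambda\phi(\alpha)$. By continuity, so does the output. Conversely, $\alpha$ is certified whenever $\sqrt{L(\alpha)}+4\sqrt\tau\le\sqrt{\lambda\phi(\alpha)}$. By (1), this applies to the threshold with coverage $\omega$, for every $\omega$ in the statement.

(c) By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta$,

$$\sup_\alpha|\hat\phi(\alpha)-\phi(\alpha)|\le\frac{\sqrt{\ln(2/\delta)/2}}{n}\le\tau.$$

Output the smallest $\alpha$ with $\hat\phi(\alpha)\ge\omega+\tau$, or $1$ if there is none. By continuity, its coverage lies in $[\omega,\omega+2\tau]$. Its accepted loss is thus at most $L(h,c_\omega)+2\tau$, and (1) gives the claim. ∎

### A.5 Proof of Theorem 5

Embed $\mathcal X$ in $\mathbb R$ by a Borel injection. The $N=n^2$ unlabeled inputs cut the line into $N+1$ intervals. As there are no atoms, each interval has mass above $m$ with probability at most $e^{-mN}$. So, with probability at least $1-\delta/2$, all masses are at most $m=\ln(2(N+1)/\delta)/N$.

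Draw an independent seed for each interval and use it for all inputs in that interval. The new $\phi_\varepsilon$ and $L_\varepsilon$ are sums of independent terms, and their means are the old values. Each term is bounded by the mass of its interval, and the squared masses sum to at most $m$.

By Hoeffding's inequality, with probability at least $1-\delta/2$, all $2n$ quantities change by at most $\sqrt{m\ln(8n/\delta)/2}=O(\tau)$. Hence (10) holds with a larger $C_0$. The remaining arguments in A.3 and A.4 use only (10). ∎

## Appendix B. Proofs of Theorems from Section 4

### B.1 Proof of Theorem 6

Let $\mathcal X$ consist of a point $x_0$ and the points $(i,b)$ with $1\le i\le d$ and $b\in\{0,1\}$. For $\sigma\in\{0,1\}^d$, let $f_\sigma$ predict label $0$ and accept exactly $G_\sigma=\{(i,\sigma_i):i\le d\}$. With the always-rejecting member, the class has $2^d+1$ members, so its dimension is at most $d$.

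We use the squared Hellinger distance $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. It is subadditive over products, and the total variation distance is at most $H$. Below, $\sigma$ is uniformly random, and *neighbors* are values of $\sigma$ that differ in one coordinate.

(a) Give each $(i,b)$ mass $\omega/d$, and give the remaining mass to $x_0$. Put

$$\zeta=\tfrac18\sqrt{d/(n\omega)},\qquad\gamma=(\sqrt R+\zeta)^2-R.$$

Then $R+\gamma\le1/2$. Let label $1$ have probability $R$ on $G_\sigma$, probability $R+\gamma$ on the other points $(i,b)$, and probability $1/2$ at $x_0$. Thus $R^*(\omega)=R$, and every prediction outside $G_\sigma$ has conditional risk at least $R+\gamma$.

The Bernoulli laws with means $R$ and $R+\gamma$ have $H^2\le2\zeta^2$. Samples under neighbors therefore have $H^2\le4n\omega\zeta^2/d=1/16$, and total variation at most $1/4$.

Let $c$ be the learned acceptance probability. Averaging over pairs of neighbors gives

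$$\mathbb E\big(1-c(i,\sigma_i)+c(i,1-\sigma_i)\big)\ge3/4\quad\text{for each }i.\tag{11}$$

Let $A\le\omega$ and $B$ be the accepted masses inside and outside $G_\sigma$, and put $B'=\min(B,\omega)$. Since $A+B\ge\omega$, we have $\omega-A\le B'$. The accepted mass on the points $(i,1-\sigma_i)$ is also at most $B'$. Multiplying (11) by $\omega/d$ and summing gives $\mathbb EB'\ge3\omega/8$.

Finally,

$$R_S-R\ge\frac{\gamma B}{A+B}\ge\frac{\gamma B'}{2\omega}.$$

So the expected excess is at least $3\gamma/16$ for some $\sigma$. Substituting $\gamma=2\zeta\sqrt R+\zeta^2$ proves (a).

(b) Let the label always be $0$, and put $\gamma=\frac14\sqrt{d/n}$. Give mass $(1+\gamma)/(2d)$ to each point of $G_\sigma$ and mass $(1-\gamma)/(2d)$ to each other point $(i,b)$. Samples under neighbors have $H^2\le2n\gamma^2/d=1/8$. Hence every estimator of $\sigma_i$ errs with probability at least $1/4$.

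Draw a member from the output mixture. Compared with $f_\sigma$, a member $f_{\sigma'}$ loses coverage $\gamma/d$ for each wrong coordinate, and the always-rejecting member loses at least $\gamma$. The expected loss of coverage is therefore at least $\gamma/4$. ∎

### B.2 Proof of Theorem 7

Take labels $\pm1$, and put $M=2^d$, $q=2^{d/4}$ and $\beta=2\omega$. Draw the $M$ members of $\mathcal H$ independently and uniformly from $\{\pm1\}^{\mathcal X}$. Draw the $M$ members of $\mathcal C$ with independent Bernoulli$(\beta)$ values. Let $h^*$ and $c^*$ be the members at independent uniformly random positions of the two lists.

Let $y=h^*(x)$ where $c^*(x)=1$, and let $y$ be uniform elsewhere. Then $h^*$ is a Bayes classifier with conditional risk $(1-c^*)/2$, which gives property 1. Property 2 holds with probability tending to one as $|\mathcal X|\to\infty$. The training inputs are distinct with probability tending to one, and we condition on distinct inputs below.

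Besides the real run of the learner, consider three runs with the same examples and coins:

- run H, in which $c^*$ is deleted from $\mathcal C$;
- run C, in which $h^*$ is deleted from $\mathcal H$;
- run 0, in which both are deleted.

The real run agrees with run 0 until an oracle first selects the position of $h^*$ or of $c^*$. If that position is the one of $h^*$, it is also selected in run H. Otherwise the position of $c^*$ is selected in run C. We bound the probabilities of these two events.

*Run C.* After averaging over $h^*$, the training labels are uniform and independent of $c^*$. The run is therefore independent of the position of $c^*$. It selects that position with probability at most $q/M$.

*Run H.* Let $Q$ be the law of the experiment in which the training labels are replaced by independent uniform signs. Under $Q$, the same argument shows that the position of $h^*$ is selected with probability at most $q/M$. After averaging over $c^*$, the true law has density

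$$\Lambda=\prod_{i=1}^n\big(1+\beta\,y_ih^*(x_i)\big)$$

with respect to $Q$. Moreover,

$$\mathbb E_Q\Lambda^2=(1+\beta^2)^n\le e^{d/8}\le2^{d/4}.$$

By the Cauchy–Schwarz inequality, the true probability is at most $\sqrt{2^{d/4}q/M}=2^{-d/4}$.

The real run thus differs from run 0 with probability at most $2^{-d/4}+2^{-3d/4}<0.04$.

*Run 0.* For its output, let $m(x)\in[-1,1]$ be the expected prediction at $x$, counting a rejection as $0$. The accepted loss of the output is

$$L=\frac\phi2-\frac1{2|\mathcal X|}\sum_xm(x)c^*(x)h^*(x).$$

Outside the $n$ training inputs, the values $h^*(x)$ are independent signs, independent of $m$ and $c^*$. The expected absolute value of the last term is therefore at most $(n+\sqrt{|\mathcal X|})/(2|\mathcal X|)$. With probability tending to one, it is below $\omega/200$. In that case $\phi\ge\omega/2$ implies $R_S\ge0.49$.

For large $|\mathcal X|$, the probability that property 2 fails or that the output violates the conclusion of property 3 is below $0.05$. All the estimates are uniform over learners. Averaging over the random lists and positions gives a fixed instance with all three properties. ∎
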